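# Tight lower bounds for reach-avoid semi-Markov decision processes with time-varying obstacles and integer sojourn times

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Guo compute the maximal reach-avoid probability of a semi-Markov decision process with obstacles $B_0,B_1,\dots$ by adding the jump count to the state. We determine how far this method can be improved for finite models with positive integer sojourn times and horizon $T$. The answer is governed by the number $D(T)$ of distinct blocks of consecutive terms in $B_0,\dots,B_{T-1}$. A smaller equivalent model solves the problem with $O(D(T))$ comparisons per state-action pair. Conversely, for every obstacle sequence on a finite set, adding five states gives kernels that force $\Omega(D(T))$ comparisons for the exact value or for a policy of exponentially small error. This bound is unconditional. Under the randomized strong exponential time hypothesis, accuracy $T^{-5}$ already requires time $D(T)^{1-o(1)}$ on models of size $T^{o(1)}$, for all efficiently generated schedules with $D(T)=T^{\alpha+o(1)}$, $\alpha>1$. In particular, a single change of the obstacle can raise the cost from linear to quadratic in $T$.

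**Key Words.** Semi-Markov decision processes; time-varying obstacles; maximal reach-avoid probability; lower bounds; distinct blocks.

## 1 Introduction

A reach-avoid problem asks a controller to steer a random system into a target while keeping it away from obstacles. For Markov decision processes (MDPs) with a fixed obstacle, see [1]. Li and Guo [13] posed the problem for semi-MDPs with a deadline $T$ and an obstacle $B_n$ that depends on the number $n$ of jumps made so far. They restore homogeneity by attaching $n$ to the state. Their Algorithm 4.1 then runs backwards through the epochs, keeping one function of the state and the remaining time for each epoch. With integer sojourn times this fills a table with about $T^2$ cells, whereas $T$ cells suffice for a fixed obstacle. We ask for which obstacle sequences, and by how much, the method can be improved.

Three lines of earlier work bear on this question. The first places finite-horizon MDPs in complexity classes. They are P-complete for short horizons [14] and EXPTIME-complete for horizons written in binary [5]. These results do not separate $T$ from $T^2$. The second gives conditional lower bounds for particular dynamic programs, such as the Viterbi algorithm [3] and edit distance [2]. There the reduction designs the input sequence, while here the obstacle sequence is given. The third measures a sequence by the smallest automaton that reproduces a prefix of it [11, 16], and supplies the combinatorics used below. We know of no earlier lower bound for the model of [13].

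Throughout, models are finite and sojourn times are positive integers. Let $D(T)$ be the number of distinct nonempty blocks $(B_k,\dots,B_{d-1})$ with $d\le T$. Our contributions are the following.

1. We replace the pair (jump count, remaining time) by the block of obstacles that can still be met. This gives an equivalent model with $D(T)$ cells (Theorem 3.1).

2. We show that this is optimal for every obstacle sequence and every $T\ge4$. After five states are added, at least $D(T)/54$ comparisons are needed, for the worst kernel, to find the exact value or a $2^{-O(T)}$-optimal policy (Theorem 4.1). No complexity assumption is used. The bound is also tight in the number of states.

3. We reduce satisfiability on about $\log_2D(T)$ variables to computing the value within $T^{-5}$ in a model of size $T^{o(1)}$ (Theorem 4.2). The reduction never looks at the obstacles. For efficiently generated schedules with $D(T)=T^{\alpha+o(1)}$ and $\alpha>1$, the exponent $\alpha$ is therefore optimal under the randomized strong exponential time hypothesis (Corollary 4.1).

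4. We deduce a dichotomy. For an eventually periodic sequence and a bounded number of states and actions, $O(T)$ comparisons suffice. For every other sequence, exact solution needs $\Omega(T^2)$ comparisons for infinitely many $T$ (Proposition 5.1).

The closest work in technique is that of Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [5]. They simulate piecewise linear programs by value iteration, remove subtraction with offsets, and reduce reachability at an exact time to reachability by a deadline. We use variants of these devices. The new difficulty is to make the distinct cells of an *arbitrary* obstacle sequence do independent work.

Section 2 describes the problem, and Section 3 constructs the smaller equivalent model. Section 4 proves the two lower bounds. Section 5 applies the results to flight schedules of the kind considered in [13].

## 2 Description of the reach-avoid problem

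We consider the model
$$\{E,\ (B_n:n\ge0),\ C,\ (A(x):x\in E),\ q\}.\tag{2.1}$$
The state space $E$ and the action sets $A(x)$ are finite. The target $C\subset E$ is absorbing, and $B_n\subset E\setminus C$. Under action $a$, the process leaves $x$ after $s\in\{1,2,\dots\}$ time units and jumps to $y$ with probability $q(y,s|x,a)$. We allow $y=x$. The number of nonzero entries of $q$ is written $|q|$. The regularity condition (2.4) of [13] holds with $\delta=1/2$ and $\epsilon_0=1$.

Let $Z_n$, $A_n$ and $\sigma_n$ be the state, action and time at the $n$th decision epoch, with $\sigma_0=0$. For a positive integer $T$ and a randomized history-dependent policy $\pi$, put
$$G(x,T,\pi)=P_x^\pi\big(\exists n:\ Z_n\in C,\ \sigma_n\le T,\ Z_j\notin B_j\text{ for all }j\le n\big),$$
and let $G^*(x,T)=\sup_\pi G(x,T,\pi)$. Arrival at time $T$ counts, as in (3.9) of [13]. For a strict deadline, use the horizon $T+1/2$. A policy is *$\epsilon$-optimal at $x$* if $G(x,T,\pi)\ge G^*(x,T)-\epsilon$.

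When we describe a kernel, any probability left unassigned goes to a jump into $C$ after $T+1$ time units, which is too late to count.

For $x\notin C$, set $V(x,k,t)=0$ if $t=0$ or $x\in B_k$. Otherwise set $V(x,k,t)=\max_{a\in A(x)}V^a(x,k,t)$, where
$$V^a(x,k,t)=\sum_{s=1}^t\Big[q(C,s|x,a)+\sum_{y\notin C}q(y,s|x,a)V(y,k+1,t-s)\Big].\tag{2.2}$$
The next statement is standard dynamic programming.

**Proposition 2.1.** Let $x\notin C\cup B_0$, and let $n_*$ be the first $n$ with $Z_n\in C\cup B_n$ or $\sigma_n\ge T$. For every $\pi$,
$$V(x,0,T)-G(x,T,\pi)=E_x^\pi\sum_{n<n_*}\big(V-V^{A_n}\big)(Z_n,n,T-\sigma_n).\tag{2.3}$$
Hence $G^*(x,T)=V(x,0,T)$, and choosing maximizers in (2.2) is optimal.

*Proof.* Let $W_n=V(Z_n,n,T-\sigma_n)$ for $n<n_*$, and let $W_n$ be the indicator of success for $n\ge n_*$. On $\{n<n_*\}$, the conditional mean of $W_{n+1}$ given the history and $A_n$ is $V^{A_n}(Z_n,n,T-\sigma_n)$. Since $n_*\le T$, summing the mean increments gives (2.3). Every summand is nonnegative, and it vanishes for a maximizer. ∎

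**Remark 2.1.** The maximizer depends on the remaining time. Proposition 2.2 and Theorem 4.1(iii) of [13] assert that the state and the jump count suffice. This fails in general, as is known for continuous-time MDPs [4], and the kernels of Theorem 4.1 below include further counterexamples. We do not use those two statements.

## 3 Construction of a smaller equivalent model

For $k\ge0$ and $t\ge1$, define the *block*
$$w(k,t)=(B_k,B_{k+1},\dots,B_{k+t-1}).$$
For $t\le0$ the block is empty. Let $D(T)$ be the number of distinct nonempty blocks with $k+t\le T$. Then $T\le D(T)\le T(T+1)/2$.

For $1\le s\le t$, the block $w(k+1,t-s)$ is obtained from $w(k,t)$ by deleting its first term and its last $s-1$ terms. So the pairs (state, block) form a homogeneous model. A pair is an obstacle when its state lies in the first term of its block, and the run ends when the block is empty. The following algorithm solves this model.

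**Algorithm 3.1.**

(1) For $j=0,1,\dots,\lfloor\log_2T\rfloor$, give integer names to the blocks of length $2^j$, so that two names agree exactly when the blocks do. For $j\ge1$, do this by sorting the pairs of names of the two halves, as in [12]. The *key* of a block of length $t\in[2^j,2^{j+1})$ consists of $t$ and the names of its first and last $2^j$ terms.

(2) Evaluate $V(\cdot,0,T)$ recursively by (2.2). Store each vector $V(\cdot,k,t)$ and its maximizers under the key of $w(k,t)$, and never evaluate a key twice.

(3) Return $V(\cdot,0,T)$ and the policy that uses, at epoch $n$, the maximizer stored for $Z_n$ and $w(n,T-\sigma_n)$.

**Theorem 3.1.** Suppose that every state has at most $\bar a$ actions.

(i) For each $x$ and $a$, the values $V(x,k,t)$ and $V^a(x,k,t)$ depend on $(k,t)$ only through $w(k,t)$.

(ii) Algorithm 3.1 finds $G^*(\cdot,T)$ and an optimal policy with at most $(\bar a-1)|E|D(T)$ comparisons of real numbers and $O(|q|D(T))$ arithmetic operations. If the entries of $q$ are rationals with $O(\log T)$ bits, accuracy $T^{-5}$ takes total time $|q|D(T)(\log(|q|T))^{O(1)}$.

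(iii) There is a set of at most $\bar a^{|E|D(T)}$ deterministic policies, independent of $q$, that contains an optimal policy for every $q$.

*Proof.* The block $w(k,t)$ determines $t$, $B_k$ and every $w(k+1,t-s)$. So (i) follows from (2.2) by induction on $t$.

A key determines its block, so step (2) is correct and evaluates at most $D(T)$ keys. Each evaluation uses $O(|q|)$ arithmetic operations and dictionary accesses, and at most $(\bar a-1)|E|$ comparisons of real numbers. Step (1) and the dictionary add only logarithmic factors. The recursion has depth at most $T$ and is nonexpansive in the maximum norm. It is therefore enough to evaluate each cell with error $T^{-6}$. This proves (ii).

For (iii), take all policies whose action is a function of the state and the block. ∎

To describe $D(T)$, let $L(d)$ be the least $j\in\{1,\dots,d\}$ for which some $p\in\{1,\dots,j\}$ satisfies
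$$B_n=B_{n-p}\quad\text{for all }j\le n<d.\tag{3.1}$$
This is the unary automaticity of the sequence [16]. Part (ii) of the next lemma is a classical periodicity argument; compare [8, 11].

**Lemma 3.1.**

(i) For $0\le k<d$, the block $w(k,d-k)$ differs from every $w(k',d-k)$ with $k'<k$ if and only if $k<L(d)$. Consequently $D(T)=\sum_{d=1}^TL(d)$.

(ii) The function $L$ is nondecreasing. If $L(d+1)>L(d)$, then $L(d+1)>(d+1)/2$.

(iii) Some $d_0\le T$ satisfies $L(d_0)(T-d_0+1)\ge D(T)/6$.

*Proof.* (i) The equality $w(k,d-k)=w(k-p,d-k)$ is (3.1) with $j=k$. It holds for some $p\in\{1,\dots,k\}$ exactly when $k\ge L(d)$. Counting each block at its first occurrence gives the formula.

(ii) Monotonicity is immediate from the definition. Let $(j,p)$ and $(j',p')$ attain $L(d)$ and $L(d+1)$, and suppose that $j<j'\le(d+1)/2$. Then $j+j'\le d$, so $d-p'\ge j$ and $d-p\ge j'$. Hence
$$B_d=B_{d-p'}=B_{d-p'-p}=B_{d-p}.$$
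Thus $(j,p)$ also works for $d+1$, which contradicts $j<j'$.

(iii) Put $d_1=\lceil T/2\rceil$. Let $d_2$ be the first $d\in(d_1,T]$ with $L(d)>L(d-1)$, or $T+1$ if there is none. By (i),
$$D(T)\le TL(d_1)+T(T-d_2+1).$$
The first term is at most $2L(d_1)(T-d_1+1)$. If $d_2\le T$, then $L(d_2)>T/4$ by (ii), so the second term is at most $4L(d_2)(T-d_2+1)$. Otherwise the second term is zero. So $d_0=d_1$ or $d_0=d_2$ works. ∎

## 4 Optimality of the smaller model

In this section $O=\{o_1,\dots,o_\nu\}$ is a nonempty finite set, and $(B_n)$ is an arbitrary sequence of subsets of $O$. A finite schedule is extended arbitrarily. We add states that are never obstacles, one of which is the target $c$.

In all kernels that we construct, each $o\in O$ has one action, which leads to $c$ in one time unit. Thus
$$V(o,k,t)=\mathbf 1\{o\notin B_k\}\qquad(t\ge1).\tag{4.1}$$

### 4.1 An unconditional lower bound

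Fix the states, the actions, the obstacles and $T$. The input is the vector of entries $q(y,s|x,a)$ with $x\notin C$ and $s\le T$. It ranges over a polytope $\Theta$ with nonempty interior.

**Definition 4.1.** A *decision tree* is a finite binary tree whose internal nodes ask arbitrary yes-or-no questions about the input. Each leaf carries an output, which is a policy or a rational function of the input.

Consider a deterministic algorithm that uses $+,-,\times,\div$ and at most $b$ comparisons, and returns a number or a deterministic policy. It unrolls into a decision tree of depth at most $b$. Arithmetic and all preprocessing of the obstacles are free in this model.

**Theorem 4.1.** Let $T\ge4$, $m\ge1$ and $\epsilon=2^{-(\nu+13)T}/m$. On the state space
$$E=O\cup\{x_0,h,c\}\cup\{u_1,v_1,\dots,u_m,v_m\}$$
there are action sets of size at most six for which the following hold.

(i) There are at least $2^{mD(T)/54}$ kernels such that no policy is $\epsilon$-optimal at $x_0$ for two of them.

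(ii) A decision tree that returns, for every kernel, a policy that is $\epsilon$-optimal at $x_0$ has depth at least $mD(T)/54$. The same holds for a tree that returns $G^*(x_0,T)$ for every kernel.

For $m\ge\nu$, Theorems 3.1 and 4.1 show that the least possible depth is of order $|E|D(T)$, with absolute constants. The case $\nu=m=1$ has six states, only one of which is ever blocked.

The proof follows the diagonals $k+t=d$ of the table. The state $h$ recognizes one block of each length, which lets us plant a chosen number on each diagonal at a fixed epoch $K$. A pair $u,v$ then applies the tent map to that number and exposes one binary digit per epoch. Iterating the tent map to create many linear pieces is a familiar device; see [17]. We first choose $K$ so that the planted numbers do not interfere.

**Lemma 4.1.** For $T\ge4$ there are integers $2\le K<d_0\le T$ such that $(K-1)(T-d_0+1)\ge D(T)/54$ and
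$$w(k+2,d-k-2)\ne w(K+2,d-k-2)\qquad(2\le k<K,\ d_0\le d\le T).\tag{4.2}$$

*Proof.* Let $J$ be the largest value of $(K-1)(T-d_0+1)$ over the pairs that satisfy (4.2). The pair $(2,3)$ satisfies it vacuously, so $J\ge T-2\ge T/2$.

Take $d_0$ from Lemma 3.1(iii). If $L(d_0)\ge5$, put $K=L(d_0)-3$. For $k$ and $d$ as in (4.2), let $d'=K+d-k$. Then $d'>d_0$, so $K+2<L(d_0)\le L(d')$. By Lemma 3.1(i), the block $w(K+2,d'-K-2)$ has no earlier occurrence, which gives (4.2). Hence
$$J\ge(L(d_0)-4)(T-d_0+1)\ge D(T)/6-4T.$$
This inequality also holds if $L(d_0)\le4$, since its middle term is then nonpositive. Adding $8J\ge4T$ gives $9J\ge D(T)/6$. ∎

*Proof of Theorem 4.1.* Fix $K$ and $d_0$ as in Lemma 4.1.

**Step 1: recognizing a block.** The state $h$ has one action. After one time unit it moves to $o_i$ with probability $2^{-i}$, and to $h$ with probability $2^{-\nu}$. By (4.1),
$$H(k,t):=V(h,k,t)=\sum_{j=1}^{t-1}\sum_{i=1}^\nu2^{-(j-1)\nu-i}\,\mathbf 1\{o_i\notin B_{k+j}\}.$$
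This lies in $[0,1]$ and is nondecreasing in $t$. Its binary digits encode $w(k+1,t-1)$. For $1\le t\le T$ put
$$\delta(k,t)=H(k+1,t-1)-H(K+1,t-1).$$
Then $\delta(k,t)=0$ exactly when $w(k+2,t-2)=w(K+2,t-2)$. Otherwise $|\delta(k,t)|\ge2^{-\nu T}$.

**Step 2: the array to be realized.** Let $\Lambda(y)=2|y|-1$, which maps $[-1,1]$ to itself. Given *seeds* $Y_1,\dots,Y_T\in[-1,1]$, define $y(k,0)=0$ and, for $1\le t\le T$,
$$y(k,t)=\begin{cases}Y_t,&\delta(k,t)=0,\\ \Lambda(y(k+1,t-1)),&\delta(k,t)\ne0.\end{cases}\tag{4.3}$$
By induction, $y(k,t)$ lies in $[-1,1]$ and depends only on $t$ and $w(k+2,t-2)$. In particular, $\delta(k,t)=0$ implies $y(k+1,t-1)=y(K+1,t-1)$. Put $\lambda(t)=Y_t-\Lambda(y(K+1,t-1))$. Then $|\lambda(t)|\le2$ and
$$y(k,t)=2|y(k+1,t-1)|-1+\lambda(t)\mathbf 1\{\delta(k,t)=0\}.\tag{4.4}$$

**Step 3: realizing the array by two states.** Let $\eta=2^{-(\nu+3)T}$. For $1\le t\le T$ put
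$$\xi_v(t)=\gamma_v(t)=\eta t,\qquad \xi_u(t)=\eta\big(t+16^{-t}\lambda(t)\big),\qquad\gamma_u(t)=\eta\big(t-16^{-t}\big).$$
These four functions are positive and increasing, and they are bounded by $\eta(T+1)\le2^{-\nu T}/4\le1/8$. For $x\in\{u,v\}$ and $j\in\{0,1,2\}$, define a nondecreasing function by $F_{x,j}(0)=0$ and
$$F_{x,j}(t)=\frac{2-j}{4}H(K+1,t-1)+\mathbf 1\{j=1\}\xi_x(t)+\gamma_x(t).$$

The actions at $v$ are the numbers $j$. The actions at $u$ are the pairs $(z,j)$ with $z\in\{u,v\}$. The transitions are as follows.

- From $u$, move to $z$ in one time unit with probability $1/4$.
- From $v$, move to each of $u$ and $v$ in one time unit with probability $1/8$.
- From either state, move to $h$ in one time unit with probability $j/4$.
- From either state $x$, move to $c$ in $s\le T$ time units with probability $F_{x,j}(s)-F_{x,j}(s-1)$.

The assigned probability is at most $1/4+1/2+1/4=1$. In (2.2), the last two items contribute, after maximizing over $j$,
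$$\tfrac12H(K+1,t-1)+\gamma_x(t)+\max\big\{0,\ \tfrac14\delta(k,t)+\xi_x(t),\ \tfrac12\delta(k,t)\big\}.$$
If $\delta(k,t)=0$, the maximum is $\xi_x(t)$. Otherwise $\xi_x(t)\le|\delta(k,t)|/4$, and the maximum is $\max\{0,\delta(k,t)/2\}$ for both states.

Write $U=V(u,\cdot,\cdot)-V(v,\cdot,\cdot)$. Since $\frac14\max\{a,b\}-\frac18(a+b)=\frac18|a-b|$, we obtain
$$U(k,t)=\tfrac18|U(k+1,t-1)|+\eta16^{-t}\big(-1+\lambda(t)\mathbf 1\{\delta(k,t)=0\}\big).$$
As $U(k,0)=0$, comparison with (4.4) gives
$$V(u,k,t)-V(v,k,t)=\eta16^{-t}y(k,t).\tag{4.5}$$

Each pair $u_i,v_i$ is a copy of $u,v$ with its own seeds. The state $x_0$ has one action. It moves to each of these $2m$ states, with each sojourn time in $\{1,\dots,T\}$, with probability $1/(2mT)$.

**Step 4: prescribing the optimal actions.** Choose arbitrary signs
$$\chi(i,k,d)\in\{-1,1\}\qquad(1\le i\le m,\ 2\le k\le K,\ d_0\le d\le T).$$
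By Lemma 4.1 there are at least $2^{mD(T)/54}$ choices. For fixed $i$ and $d$, define
$$y_2=\tfrac12\chi(i,2,d),\qquad y_{k+1}=\chi(i,k+1,d)\,\frac{1+y_k}{2}\quad(2\le k<K).$$
Each $y_k$ lies in $(-1,1)$, has sign $\chi(i,k,d)$, and is an odd multiple of $2^{1-k}$. Also $\Lambda(y_{k+1})=y_k$. Give the $i$th pair the seed $Y_{d-K}=y_K$, and set all unused seeds to zero. Call the resulting kernel $q_\chi$.

Since $\delta(K,\cdot)=0$, the array of the $i$th pair has $y(K,d-K)=y_K$. By (4.2), $\delta(k,d-k)\ne0$ for $2\le k<K$. Hence (4.3) gives $y(k,d-k)=y_k$ for all $2\le k\le K$.

Consider the decision at $u_i$, at epoch $k-1$, with remaining time $d-k+1$. By (4.5), the optimal choice is $z=u_i$ if $\chi(i,k,d)=1$, and $z=v_i$ otherwise. Any action $a$ with the wrong $z$ satisfies
$$V-V^a\ge\tfrac14\eta\,16^{-T}2^{-T}.\tag{4.6}$$

**Step 5: proof of (i).** Suppose that $\chi$ and $\chi'$ differ at $(i,k,d)$, and fix a policy $\pi$. Let $\Gamma$ be the event
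$$\sigma_1=T-d+1,\qquad Z_n=v_i\ \ (1\le n\le k-2),\qquad Z_{k-1}=u_i.$$
On $\Gamma$, the remaining time at epoch $k-1$ is $d-k+1$. The probabilities of the transitions in $\Gamma$ depend on neither the actions nor the seeds. So $P(\Gamma)=8^{2-k}/(2mT)$, and the law of $A_{k-1}$ given $\Gamma$ is the same under $q_\chi$ and $q_{\chi'}$.

Under one of the two kernels, $\pi$ therefore makes the wrong choice at this cell with probability at least $8^{-T}/(4mT)$. By (2.3) and (4.6), its loss under that kernel is at least
$$\frac{2^{-(\nu+11)T}}{16mT}>\epsilon,$$
since $16T<4^T$. This proves (i).

**Step 6: proof of (ii).** By (i), a tree that returns policies must send different $q_\chi$ to different leaves. This gives the first claim.

Now take a tree that returns the value. For each policy $\pi$ in the finite set of Theorem 3.1(iii), $G(x_0,T,\pi)$ is a polynomial $g_\pi$ in the input, and $G^*(x_0,T)=\max_\pi g_\pi$. By continuity, $q_\chi$ has a neighbourhood in $\Theta$ on which the maximum is attained only by policies that are optimal for $q_\chi$. This neighbourhood has positive volume.

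There are finitely many leaves and policies, and distinct rational functions agree only on a null set. So some leaf carries a function identical to $g_{\pi_\chi}$, where $\pi_\chi$ is optimal for $q_\chi$. If the same leaf served $\chi\ne\chi'$, then $g_{\pi_\chi}=g_{\pi_{\chi'}}$, and $\pi_\chi$ would be optimal for both kernels. This contradicts (i). The tree thus has at least $2^{mD(T)/54}$ leaves. ∎

**Remark 4.1.** When $D(T)$ is of order $T^2$ and the state and action spaces are fixed, (i) cannot hold unless $\epsilon$ is exponentially small. Indeed, round every entry with $s\le T$ down to a multiple of $\epsilon/(|E|T^2)$. This lowers each $G(x,T,\pi)$ by at most $\epsilon$. So $2^{O(T\log(T/\epsilon))}$ policies contain an $\epsilon$-optimal one for every kernel. A lower bound at polynomial accuracy therefore needs a different argument.

### 4.2 A lower bound at polynomial accuracy

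A $\kappa$-CNF formula is a conjunction of distinct nonempty clauses, each with at most $\kappa$ literals.

**Theorem 4.2.** Fix $O$ and $\kappa$. There is a randomized algorithm that takes a sufficiently large $T$ and a $\kappa$-CNF formula $\Phi$ in $n\le2\log_2T$ variables, and runs in time $T^{o(1)}$. It outputs a state space $E\supset O$, two states $x_0,x_1$, and a kernel whose entries are rationals with $O(\log T)$ bits. For every sequence $(B_k)$ of subsets of $O$, the following hold.

(i) If $\Phi$ is unsatisfiable, then $G^*(x_1,T)=G^*(x_0,T)$.

(ii) If $\Phi$ is satisfiable and $D(T)\ge2^n(\log_2T)^2$, then with probability at least $1/4$,
$$G^*(x_1,T)-G^*(x_0,T)\ge5T^{-5}.$$

We hash each block to a truth assignment and let the model test that assignment. A model this small can store neither a block nor a position in it. So the controller reports the next obstacle and the hash coefficients of the current position, and random checks keep the reports honest. Positions are measured from the deadline, which is what makes them checkable.

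It is convenient to use an intermediate model. A *tester* consists of a finite state set $\mathcal X$, finite action sets, a function $\mathrm{acc}:\mathcal X\to\{0,1\}$, and transition probabilities $P(y|x,R,a)$ that may depend on a set $R\subset O$. Its value is given by $W(x,R,k,0)=\mathrm{acc}(x)$ and
$$W(x,R,k,t)=\max_a\sum_yP(y|x,R,a)\,W(y,B_{k+1},k+1,t-1).$$
This is the largest probability of being in an accepting state after exactly $t$ steps, when the sets read are $R,B_{k+1},\dots,B_{k+t-1}$.

Put $\theta=1/T$, $\rho=1-2\theta$ and $\zeta=\theta/(2\nu)$. For $T\ge4$ we have $(1-\theta)^T\ge1/4$ and $\rho^T\ge1/16$.

**Lemma 4.2.** From a tester one can construct a kernel on $O\cup\{c\}\cup(\mathcal X\times2^O)$, without knowing $(B_k)$, such that for $0\le t\le T$,
$$V((x,R),k,t)=\beta(k,t)+\zeta\big(\rho^tW(x,R,k,t)-\mathrm{acc}(x)\big).\tag{4.7}$$
Here $\beta$ does not depend on $(x,R)$. For fixed $O$, the construction takes time polynomial in $\log T$ and the size of the tester.

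*Proof.* An action at $(x,R)$ is a pair $(a,R')$, where $a$ is an action of the tester and $R'\subset O$ is the reported next obstacle. The transitions are as follows.

- Move to $(y,R')$ in one time unit with probability $\rho P(y|x,R,a)$.
- Move to $c$ in one time unit with probability $\zeta\big(1+\rho\sum_yP(y|x,R,a)\mathrm{acc}(y)-\mathrm{acc}(x)\big)$.
- Move to each $o\in O\setminus R'$ in one time unit with probability $\theta/\nu$.
- Move to $c$ in two time units with probability $\theta|R'|/(2\nu)$.

These numbers are nonnegative, and their sum is at most $\rho+2\zeta+\theta\le1$.

Let $I(R',k,t)$ be the contribution of the last two items to (2.2). It is zero for $t=1$. For $t\ge2$, (4.1) gives
$$I(R',k,t)=\frac\theta\nu\sum_{o\in O}\Big(\mathbf 1\{o\notin R',\ o\notin B_{k+1}\}+\tfrac12\mathbf 1\{o\in R'\}\Big).$$
Each wrongly reported element lowers this by $\zeta$. Define $\beta(k,0)=0$ and
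$$\beta(k,t)=\zeta+I(B_{k+1},k,t)+\rho\beta(k+1,t-1).$$

Both sides of (4.7) vanish for $t=0$. Assume (4.7) for $t-1$. The terms with $\mathrm{acc}(y)$ cancel in (2.2), so the value of the action $(a,R')$ is
$$\zeta+I(R',k,t)+\rho\beta(k+1,t-1)-\zeta\,\mathrm{acc}(x)+\zeta\rho^t\sum_yP(y|x,R,a)W(y,R',k+1,t-1).$$
For $t=1$ this does not depend on $R'$. For $t\ge2$, a false report loses at least $\zeta$ in the second term and gains at most $\zeta$ in the last. So $R'=B_{k+1}$ is optimal in both cases. Maximizing over $a$ gives (4.7). ∎

*Proof of Theorem 4.2.* We may assume that $\Phi$ has $M\ge1$ clauses. Note that $M\le(2n+1)^\kappa$.

**Step 1: hashing blocks.** Let $r=\lceil\sqrt{2\log_2T}\,\rceil$. By Bertrand's postulate, choose primes $p_i\in(2^i,2^{i+1})$ for $1\le i\le r$. Their product exceeds $T$. Let $\mathbb F$ be the field whose order is the least power of two above $\max\{2^\nu,rn\}$. Fix an injection $\iota:2^O\to\mathbb F\setminus\{0\}$.

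For $1\le j\le n$ and $1\le i\le r$, choose independent uniformly random functions
$$g_{j,i}:\mathbb Z/p_i\mathbb Z\to\mathbb F,\qquad\phi_j:\mathbb F\to\{0,1\}.$$
Number the terms of a block from its right end, as $w=(R_t,\dots,R_1)$ with $0\le t\le T$. Define
$$S_j(w)=\sum_{s=1}^t\iota(R_s)\prod_{i=1}^rg_{j,i}(s\bmod p_i),\qquad\omega(w)=\big(\phi_j(S_j(w))\big)_{j=1}^n\in\{0,1\}^n.$$

By the Chinese remainder theorem, different $s\le T$ give different monomials in the values of the $g_{j,i}$. So for $w\ne w'$, the difference $S_j(w)-S_j(w')$ is a nonzero polynomial of degree $r$ in those values. The Schwartz–Zippel lemma [15] states that such a polynomial vanishes at a uniformly random point with probability at most $r/|\mathbb F|$, which is at most $1/n$. Hence, for any fixed assignment $\omega^*$,
$$P(\omega(w)=\omega^*)=2^{-n},\qquad P(\omega(w)=\omega(w')=\omega^*)\le\Big(\frac{1+1/n}{4}\Big)^n\le e\,4^{-n}.$$

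We now use a standard hashing argument; compare [9]. Take any fixed set of at least $2^n$ distinct blocks of length at most $T$, and let $N$ count those that hash to $\omega^*$. Then $\mu=EN\ge1$ and $EN^2\le\mu+e\mu^2$. By the Cauchy–Schwarz inequality,
$$P(N>0)\ge\frac{\mu^2}{\mu+e\mu^2}\ge\frac1{1+e}>\frac14.\tag{4.8}$$

**Step 2: the tester.** Put $\Delta=\theta/(4M\kappa r)$. The tester has four kinds of states.

*End states.* There are two absorbing states, one accepting and one rejecting.

*Roots.* The states $z_0$ and $z_1$ are not accepting. Both have an action "decline", which leads to the accepting end state with probability $1-\Delta$ and to the rejecting one otherwise. The root $z_1$ also has an action "test". It picks a uniformly random clause and enters its clause state with all registers zero.

*Clause states.* Such a state consists of a clause and a register $S_j\in\mathbb F$ for each variable $j$ of that clause. It accepts if the bits $\phi_j(S_j)$ satisfy the clause. An action is an array $(a_{j,i})$ over $\mathbb F$, indexed by these variables $j$ and by $i\le r$. Suppose that $R$ is read. With probability $1-\theta$, the tester adds $\iota(R)\prod_ia_{j,i}$ to each $S_j$. With probability $\theta$, it picks a uniformly random index $(j,i)$ and moves to the check state $(j,i,a_{j,i},1)$.

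*Check states.* The state $(j,i,f,l)$, with $f\in\mathbb F$ and $l\in\mathbb Z/p_i\mathbb Z$, always moves to $(j,i,f,l+1)$. It accepts if $g_{j,i}(l)=f$.

A check begun from a clause state with $s$ steps left ends with $l=s\bmod p_i$. So it accepts exactly when $a_{j,i}=g_{j,i}(s\bmod p_i)$. Call such an entry *honest*.

We claim that for $1\le t\le T$,
$$W(z_1,\emptyset,k,t)-W(z_0,\emptyset,k,t)=\Delta\,\mathbf 1\{\omega(w(k+1,t-1))\text{ satisfies }\Phi\}.\tag{4.9}$$
Write $w=w(k+1,t-1)$. After the action "test", the set read with $s$ steps left is the $s$th term of $w$ from the right. So if all entries are honest and no check occurs, the registers end at the values $S_j(w)$. If $\omega(w)$ satisfies $\Phi$, honest play is therefore accepted with probability one.

Suppose instead that $\omega(w)$ violates a clause, which is picked with probability $1/M$. Fix a deterministic optimal strategy for the steps after "test". Until a check occurs, the run follows a single path. If all entries on that path are honest, the run rejects when no check occurs, which has probability at least $1/4$. Otherwise a first dishonest entry is reached and checked with probability at least $\theta/(4\kappa r)$. In both cases "test" is worth at most $1-\Delta$. Since "decline" is worth exactly $1-\Delta$, (4.9) follows.

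**Step 3: sampling a cell.** Apply Lemma 4.2 to this tester. Let $\ell=\lceil\log_2T\rceil$. For $b=0,1$, add states $x_{b,0},\dots,x_{b,\ell}$ with one action each, and put $x_b=x_{b,0}$.

For $j<\ell$, the state $x_{b,j}$ moves to $x_{b,j+1}$ after $1$ or $1+2^j$ time units, each with probability $1/2$. After one time unit, $x_{b,\ell}$ moves to $(z_b,\emptyset)$ with probability $\theta$, and to itself otherwise.

Let $p(k,t)$ be the probability of entering $(z_b,\emptyset)$ at epoch $k$ with remaining time $t$. It does not depend on $b$. The entry time minus the entry epoch is uniform on $\{0,\dots,2^\ell-1\}$ and independent of the epoch. So for $k\ge\ell+1$, $t\ge1$ and $k+t\le T$,
$$p(k,t)=2^{-\ell}\theta(1-\theta)^{k-\ell-1}\ge\frac1{8T^2}.$$
Summing over these pairs and using (4.7) and (4.9), we get
$$G^*(x_1,T)-G^*(x_0,T)=\zeta\Delta\sum_{k,t}p(k,t)\rho^t\,\mathbf 1\{\omega(w(k+1,t-1))\text{ satisfies }\Phi\}.\tag{4.10}$$
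This proves (i).

Let $D'$ be the number of distinct nonempty blocks in (4.10). These are the blocks of $B_{\ell+2},\dots,B_{T-1}$. Thus $D'\ge D(T)-(\ell+2)T$, and also $D'\ge T-\ell-2\ge T/2$. Together these give $D(T)\le(2\ell+5)D'$.

Under the hypothesis of (ii), it follows that $D'\ge2^n$ for large $T$. By (4.8), with probability at least $1/4$ one of these blocks hashes to a fixed satisfying assignment. In that case (4.10) is at least
$$\frac{\zeta\Delta}{16\cdot8T^2}=\frac1{1024\,\nu\kappa Mr\,T^4}\ge5T^{-5}$$
for large $T$. This proves (ii).

**Step 4: size.** Both $M$ and $|\mathbb F|$ are $(\log T)^{O(1)}$. Each $p_i$ is at most $2^{r+1}$, and each state of the tester has at most $|\mathbb F|^{\kappa r}$ actions. All these quantities are $T^{o(1)}$, and every probability used has $O(\log T)$ bits. So the kernel can be written in time $T^{o(1)}$. ∎

The *randomized strong exponential time hypothesis* (SETH) [6, 10] asserts that for every $\gamma>0$ there is a $\kappa$ for which no bounded-error randomized algorithm decides satisfiability of $\kappa$-CNF formulas in time $O(2^{(1-\gamma)n})$.

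**Corollary 4.1.** Fix $O$ and $\alpha\in(1,2]$. For each $T$, prescribe one schedule $B_0,\dots,B_{T-1}$ of subsets of $O$. Suppose that it can be written in time $T^{1+o(1)}$ and has $T^{\alpha+o(1)}$ distinct blocks. Consider the task of computing $G^*(x,T)$ within $T^{-5}$ for these schedules, given a model with $E\supset O$ and $O(\log T)$-bit rational entries.

Algorithm 3.1 solves this task in time $|q|^{1+o(1)}T^{\alpha+o(1)}$. Under randomized SETH, no bounded-error algorithm solves it in time $|q|^{O(1)}T^{\alpha-\gamma}$ for any $\gamma>0$.

*Proof.* The upper bound is Theorem 3.1(ii). Suppose that the faster algorithm exists. Put $\alpha_0=\max\{1,\alpha-\gamma\}$ and fix $\alpha_1\in(\alpha_0,\alpha)$.

Given a $\kappa$-CNF formula in $n$ variables, take $T=\lceil2^{n/\alpha_1}\rceil$. For large $n$ we have $n\le2\log_2T$ and $D(T)\ge2^n(\log_2T)^2$. Build the model of Theorem 4.2 and estimate its two values, each with failure probability at most $1/100$. Suppose that both estimates are correct. If the formula is unsatisfiable, their difference is at most $2T^{-5}$. On the event in Theorem 4.2(ii), it is at least $3T^{-5}$.

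A constant number of repetitions therefore decides satisfiability in time $T^{\alpha_0+o(1)}=2^{(\alpha_0/\alpha_1+o(1))n}$. The ratio $\alpha_0/\alpha_1<1$ does not depend on $\kappa$, which contradicts SETH. ∎

**Remark 4.2.** Both lower bounds concern the worst kernel for a given schedule, so particular kernels may be easier. We have not optimized the exponent in $T^{-5}$. Neither theorem gives a lower bound at constant accuracy, and we leave that case open.

## 5 Plane flight schedules

In the flight example of [13, Section 5], one of the two positions in $O=\{0,1\}$ is closed at each epoch. The results above let us read the worst-case cost of such a schedule from its blocks.

**Example 5.1.**

(a) *Fixed and alternating obstacles.* A fixed obstacle has $D(T)=T$. The alternating schedule of [13] has $D(T)=2T-1$. For these, Algorithm 3.1 saves a factor of order $T$ over the full table.

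(b) *One permanent change.* Let $B_n=B$ for $n<N$ and $B_n=B'\ne B$ for $n\ge N$, where $1\le N<T$. A block consists of at most $N$ copies of $B$ followed by at most $T-N$ copies of $B'$. So
$$D(T)=(N+1)(T-N+1)-1.$$
For $N=\lfloor T/2\rfloor$, exact solution needs $\Omega(T^2)$ comparisons, and Corollary 4.1 applies with $\alpha=2$. Taking $B\subset B'$ or $B'\subset B$ shows that the monotone schedules of [13, Theorem 4.2] are as hard in these two senses as any others. Taking $N=\lfloor T^{\alpha-1}/2\rfloor$ gives every rational exponent $\alpha\in(1,2]$.

(c) *One temporary change.* Remark 5.1 of [13] suggests altering a fixed obstacle at finitely many epochs. Alter it at the single epoch $N<T$. The $(N+1)(T-N)$ blocks that contain this epoch are distinct. So one alteration near $T/2$ already makes the cost quadratic.

(d) *Rare changes.* Let $B_n=\{0\}$ when $n$ is a power of two, and $B_n=\{1\}$ otherwise. For $T\ge4$, let $N$ be the power of two in $(T/3,2T/3]$. The blocks $w(k,d-k)$ with $N/2<k\le N<d\le\min\{T,2N\}$ contain $\{0\}$ exactly once and are distinct. Hence this one sequence has $D(T)\ge T^2/18$ for all $T\ge4$.

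Finally, for a single infinite sequence, the worst-case growth over all horizons is either linear or quadratic.

**Proposition 5.1.** Let $(B_n)$ be a sequence of subsets of a finite set $O$.

(i) If the sequence is eventually periodic, then $D(T)=O(T)$. For any fixed state and action spaces, $O(T)$ comparisons suffice to compute $G^*(\cdot,T)$.

(ii) Otherwise $D(T)\ge T^2/8$ for infinitely many $T$. For these $T$, every decision tree that computes $G^*(x_0,T)$ on the $|O|+5$ states of Theorem 4.1 with $m=1$ has depth at least $T^2/432$.

*Proof.* If the sequence is eventually periodic, one pair $(j,p)$ satisfies (3.1) for all $d$. So $L$ is bounded, and Lemma 3.1(i) and Theorem 3.1 give (i).

Conversely, if $L$ is bounded, one pair $(j,p)$ satisfies (3.1) for infinitely many $d$, and the sequence is eventually periodic. In case (ii), therefore, $L(d)>L(d-1)$ for infinitely many $d\ge2$. For each such $d$, Lemma 3.1 gives
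$$D(2d)\ge(d+1)L(d)>d^2/2.$$
Put $T=2d$ and apply Theorem 4.1. ∎

**Remark 5.1.** The gap between linear and quadratic growth of $D(T)$ is a finite form of the classical periodicity theorems for words; compare [7, 11]. Theorems 3.1 and 4.1 show that the number of comparisons needed to solve the reach-avoid problem has the same gap.
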